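# MONOTONE OPERATORS IN BANACH SPACES: SOLVABILITY ON LINEAR MANIFOLDS AND A THEOREM OF JAMES TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an everywhere defined maximal monotone operator on an arbitrary real Banach space, and suppose that its variational inequality has a solution on every closed linear manifold. We prove that either $A$ has finite rank, or $A$ is both semicoercive and ultramaximally monotone. If, in addition, the zero set of $A$ contains no half-line, then the variational inequality has a solution on every nonempty closed convex set. This extends to operators without a potential the form of James's theorem which concerns points of least norm in linear manifolds. We then characterize the everywhere defined maximal monotone operators whose variational inequality is solvable on all nonempty closed convex sets, and show that it suffices to test closed linear manifolds and sets of dimension at most two.

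*Mathematics Subject Classification.* 47H05, 49J40, 46B10.

*Key words and phrases.* Variational inequality, James's theorem, semicoercive operator, ultramaximally monotone operator, dimension reduction.

## 1. INTRODUCTION AND NOTATIONS

Let $X$ be a real Banach space and let $A:X\rightrightarrows X^*$ be a maximal monotone operator whose domain is all of $X$. We say that $A$ is *solvable* on a nonempty closed convex set $K$ if there are $x\in K$ and $a\in Ax$ such that
$$\langle a,y-x\rangle\ge 0\qquad\forall y\in K. \tag{1}$$
When $K$ is a closed linear manifold, that is, a translate of a closed subspace, (1) is an equation: it says that $a$ is constant on $K$. We study two problems:

(P1) determine what solvability on every closed linear manifold implies about $A$;

(P2) characterize the operators which are solvable on every nonempty closed convex set.

The existence theorems of Browder [3] and of Hartman and Stampacchia [7] rest on reflexivity, together with coercivity when $K$ is unbounded. Semicoercive problems were treated by Lions and Stampacchia [9], and later by recession methods (see [1]).

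Converse results are known for subdifferentials. Ernst, Théra and Zălinescu [6] considered a non-constant continuous convex function having a minimum on a reflexive space. They proved that it attains its infimum on every nonempty closed convex set exactly when its nonempty level sets are slice-continuous. They also showed [6, Corollary 1] that closed linear manifolds and two-dimensional sets are the only constraints that need to be tested. That reduction is the starting point of this article.

For the duality mapping, (P1) is answered by a theorem of James [8]: if every closed linear manifold has a point of least norm, then the space is reflexive. Versions of James's theorem for coercive functions are given in [11]. For linear operators on a Hilbert space, solvability on all bounded closed convex sets was characterized by Ernst and Théra [5].

Two difficulties arise for general monotone operators.

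(D1) There are no level sets. A convex function whose infimum on a manifold is not attained cannot attain it on a submanifold with the same infimum. For an operator with a skew part, each new constraint may create new solutions.

(D2) Reflexivity is no longer necessary (Example 3). It has to be replaced by a property of the operator.

Our main result, Theorem 1, states that solvability on every closed linear manifold forces an operator of infinite rank to have two properties. It is *semicoercive*, that is, coercive up to finitely many functionals. It is also *ultramaximal*, that is, it has no proper monotone extension in $X^{**}\times X^*$.

Theorem 2 draws the consequence for inequalities. If the zero set of $A$ contains no half-line, as happens when $A$ is strictly monotone, then *solvability on all closed linear manifolds implies solvability on all nonempty closed convex sets*. Theorem 3 answers (P2) with no assumption on the zero set. It also extends the dimension reduction of [6] from subdifferentials on reflexive spaces to everywhere defined maximal monotone operators on arbitrary Banach spaces.

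Section 2 proves the necessity of semicoercivity, using a hyperplane which carries exactly one solution. Section 3 proves the necessity of ultramaximality. There the new solutions mentioned in (D1) are used to tilt a hyperplane infinitely many times, with one application of Simons's inequality at each step. Section 4 contains Theorems 1 and 2. The last section gives Theorem 3 and three examples.

Throughout, $A$ is maximal monotone, $\operatorname{Dom}A=X$, and $A$ is identified with its graph. This covers monotone hemicontinuous maps and subdifferentials of continuous convex functions. We regard $X$ as a subspace of $X^{**}$, write $\mathbb B_X$ for its closed unit ball, and write $S^\infty$ for the recession cone of a closed convex set $S$. Put
$$Z=\{x\in X:0\in Ax\},\qquad N=\{w\in X:\langle b,w\rangle=0\ \ \forall b\in\operatorname{Ran}A\}.$$
The set $Z$ is closed and convex. We say that $A$ has *finite rank* if its range spans a finite-dimensional space, or equivalently if $N$ has finite codimension.

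Recall from [12, Chapters 2 and 7] that $A$ is locally bounded. Moreover, an everywhere defined monotone operator is maximal exactly when it is norm-to-weak* upper semicontinuous with weak* compact convex values. Hence, for a closed subspace $Y$, the operator
$$A_Y=\{(y,b|_Y):(y,b)\in A,\ y\in Y\}$$
is maximal monotone and everywhere defined on $Y$.

Given $y_0\in X$, choose $r,m>0$ such that $\|b\|\le m$ whenever $b\in Ay$ and $\|y-y_0\|\le r$. Monotonicity, tested against these pairs, gives
$$r\|a\|\le\langle a,x-y_0\rangle+m(\|x-y_0\|+r)\qquad\forall(x,a)\in A. \tag{2}$$

Finally, a continuous affine function $\ell=\langle g,\cdot\rangle+c$ on $X$ is given the norm $\|g\|+|c|$ and is extended to $X^{**}$ by the same formula. Thus $|\ell(z)|\le\|\ell\|(1+\|z\|)$.

## 2. A FIRST NECESSARY CONDITION

**Definition 1.** *The operator $A$ is* semicoercive *if there are a finite set $F\subset X^*$ and numbers $\delta>0$ and $\gamma$ such that*
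$$\langle a,x\rangle+\sum_{g\in F}|\langle g,x\rangle|\ge\delta\|x\|-\gamma\qquad\forall(x,a)\in A. \tag{3}$$

Since $\langle a,x\rangle\ge\langle a_0,x\rangle$ for any $a_0\in A0$, this condition is automatic in finite dimension.

### 2.1. Recession directions

**Definition 2.** *A vector $w\in X^{**}$ is a* recession direction *of $A$ at $y_0\in X$ if there is $u\in X^*$ such that*
$$\langle u,w\rangle\ge0\quad\text{and}\quad\langle b,w\rangle\le\langle u,y_0-y\rangle\qquad\forall(y,b)\in A. \tag{4}$$

**Lemma 1.** (i) *A vector $w\in X$ is a recession direction at $y_0$ if and only if $\langle b,w\rangle\le0$ for all $t\ge0$ and $b\in A(y_0+tw)$.*

(ii) *If $A$ is solvable on every closed hyperplane, then (4) implies $u=0$. In that case every recession direction $w$ satisfies $\langle b,w\rangle\le0$ for all $b\in\operatorname{Ran}A$.*

*Proof of Lemma 1:* (i) For necessity, take $y=y_0+tw$ in (4). Conversely, pick $a_t\in A(y_0+tw)$. By (2), $a_t/t$ is bounded for $t\ge1$, so it has a weak* cluster point $u$ as $t\to\infty$. From $\langle a_0,w\rangle\le\langle a_t,w\rangle\le0$ we get $\langle u,w\rangle=0$. Dividing $\langle a_t-b,y_0+tw-y\rangle\ge0$ by $t$ and passing to the limit gives (4).

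(ii) Suppose that $u\ne0$. For $s\ge0$, let $(x_s,\lambda_su)\in A$ be a solution on the hyperplane $\{x:\langle u,x-y_0\rangle=s\}$. Monotonicity gives $\lambda_s\ge\lambda_0$. Hence
$$\lambda_0\langle u,w\rangle\le\lambda_s\langle u,w\rangle\le-s$$
for every $s>0$, which is impossible. $\square$

### 2.2. Hyperplanes with a single solution

The next lemma adapts the principle that monotone operators are single-valued at most points (see [2], [16]). The range of $A$ may have empty interior, so we apply the principle to another map, which sends a hyperplane to its solutions divided by their multipliers.

**Lemma 2.** *Let $X\neq\{0\}$ be separable, and let $A$ be solvable on $X$ and on every closed hyperplane. Let $(y_k,b_k)\in A$, $k\ge1$, be such that the $b_k$ separate the points of $X$. Then there are $\omega_k\ge0$ with $\sum\omega_k\|b_k\|<\infty$ such that $g_0=\sum\omega_kb_k$ is nonzero and exactly one point solves (1) on some level hyperplane of $g_0$.*

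*Proof of Lemma 2:* Put $\ell_0=-1$ and $\ell_k=\langle b_k,\cdot-y_k\rangle$ for $k\geq1$. Choose $\delta_k>0$ with $\sum_{k\ge1}\delta_k\|\ell_k\|<\infty$. Equip
$$\Omega=[1,2]\times\prod_{k\ge1}[0,\delta_k]$$
with the product of the normalized Lebesgue measures. For $\omega\in\Omega$, let $\ell^\omega=\sum_{k\ge0}\omega_k\ell_k$, and let $g^\omega$ be its linear part. Some $b_k$ is nonzero, so $g^\omega\ne0$ for almost every $\omega$.

The set $Z$ is nonempty, and monotonicity gives $\ell^\omega\le-1$ on $Z$. Let $g^\omega\ne0$, and let $(x,\alpha g^\omega)\in A$ be a solution on $\{\ell^\omega=0\}$. Comparison with a point of $Z$ gives $\alpha\ge0$, and $\alpha\neq0$ because $x\notin Z$. The solutions are therefore described by
$$S(\omega)=\{(x,\alpha)\in X\times(0,\infty):\ \ell^\omega(x)=0,\ \alpha g^\omega\in Ax\}.$$
The graph of $S$ is closed in the Polish space $\Omega\times X\times(0,\infty)$.

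For $(x,\alpha)\in S(\omega)$ and $(x',\alpha')\in S(\omega')$, monotonicity reads $\alpha\ell^\omega(x')+\alpha'\ell^{\omega'}(x)\le0$. After division by $\alpha\alpha'$, this becomes
$$\sum_{k\ge0}(\omega_k-\omega'_k)\Big(\frac{\ell_k(x)}{\alpha}-\frac{\ell_k(x')}{\alpha'}\Big)\ge0. \tag{5}$$

Let $E_k$ be the set of those $\omega$ for which $\ell_k(x)/\alpha$ takes at least two values on $S(\omega)$. It is the projection of a Borel set, hence analytic and measurable. By (5), distinct points of $E_k$ on a line parallel to the $k$-th axis determine disjoint nonempty open intervals of $\mathbb R$. Each such line thus meets $E_k$ in a countable set, and $E_k$ is null by Fubini's theorem.

Take $\omega\notin\bigcup_{k\ge0}E_k$ with $g^\omega\ne0$. The set $S(\omega)$ is nonempty. The index $k=0$ shows that $\alpha$ is constant on it, and the other indices then show that each $\langle b_k,x\rangle$ is constant on it. Hence $x$ is unique. $\square$

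### 2.3. Necessity of semicoercivity

We first isolate a subspace on which a failure of (3) cannot be compensated by the skew behaviour of $A$.

**Lemma 3.** *Suppose that $A$ has infinite rank, is solvable on every closed hyperplane, and is not semicoercive. Then there are a separable closed subspace $Y$, vectors $v_n\in Y$ with $\frac12\le\|v_n\|\le2$, positive numbers $\varepsilon_n\to0$, and pairs $(y_k,b_k)\in A$ with $y_k\in Y$, such that:*

(a) *$\sup_n\langle b,v_n\rangle/\varepsilon_n<\infty$ for every $(y,b)\in A$ with $y\in Y$;*

(b) *$\langle b_k,v_n\rangle=0$ for $n>k$;*

(c) *the $b_k$ separate the points of $Y$.*

*Proof of Lemma 3:* *Step 1.* Fix $a_0\in A0$. Direct the pairs $i=(F,n)$, with $F\subset X^*$ finite and $n\ge1$, in the natural way. As (3) fails, there are $(x_i,a_i)\in A$ with
$$\langle a_i,x_i\rangle+n\sum_{g\in F}|\langle g,x_i\rangle|<\frac{\|x_i\|}{n}-n.$$
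Put $t_i=\|x_i\|$, $w_i=x_i/t_i$, $u_i=a_i/t_i$ and $c_i=\langle a_i,w_i\rangle$. From $\langle a_i,x_i\rangle\ge\langle a_0,x_i\rangle$ we obtain
$$t_i\ge\frac n{1+\|a_0\|},\qquad\sum_{g\in F}|\langle g,w_i\rangle|\le\frac{1+\|a_0\|}n,\qquad\langle a_0,w_i\rangle\le c_i\le\frac1n.$$
Thus $t_i\to\infty$, $w_i\to0$ weakly, and $c_i\to0$. By (2), the net $(u_i)$ is bounded. Monotonicity gives
$$\langle b,w_i\rangle+\langle u_i,y\rangle\le c_i+\frac{\langle b,y\rangle}{t_i}\qquad\forall(y,b)\in A. \tag{6}$$
Hence $\limsup_i\langle u_i,y\rangle\le0$ for every $y\in X$, so $u_i\to0$ weak*.

*Step 2.* We follow Mazur's construction of basic sequences. Enumerate the finitely supported rational sequences so that the $k$-th one, $q^k$, is supported in $\{1,\dots,k\}$. We construct increasing finite sets $F_n\subset X^*$, starting from $F_1=\emptyset$.

Suppose that $F_n$ and $v_1,\dots,v_{n-1}$ are given, and let $X_n$ be the common kernel of $F_n$. Then $\operatorname{dist}(w_i,X_n)\to0$. Since $N$ has infinite codimension, $X_n\setminus N$ is dense in $X_n$. We can therefore choose a term of the net, relabelled $(t_n,w_n,u_n,c_n)$, and a vector $v_n\in X_n\setminus N$, such that
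$$\|v_n-w_n\|+|c_n|+\frac1{t_n}+\sum_{k<n}|\langle u_n,v_k\rangle|\le2^{-n}.$$
Choose $h_n\in\operatorname{Ran}A$ with $\langle h_n,v_n\rangle\ne0$. Put $y_n=\sum_jq^n_jv_j$, and choose $b_n\in Ay_n$. Form $F_{n+1}$ by adding to $F_n$ the functionals $u_n,h_n,b_n$ and a finite subset of $\mathbb B_{X^*}$ which $\frac12$-norms $\operatorname{span}\{v_1,\dots,v_n\}$.

The sequence $(v_n)$ is basic, with basis constant at most $2$. Let $Y$ be its closed span. Then $(y_k)$ is dense in $Y$, and (b) holds. If $y=\sum s_kv_k\in Y$, then $|s_k|\le8\|y\|$. If $s_k$ is the first nonzero coefficient, then $\langle h_k,y\rangle=s_k\langle h_k,v_k\rangle\ne0$. Consequently $Y\cap N=\{0\}$.

*Step 3.* We have $\langle u_n,v_k\rangle=0$ for $k>n$, and $\langle u_n,w_n\rangle=c_n/t_n$. Therefore
$$\|u_n|_Y\|\le8\sum_{k\le n}|\langle u_n,v_k\rangle|\longrightarrow0.$$
By (6), assertion (a) holds with $\varepsilon_n=\|u_n|_Y\|+2^{-n}$.

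To prove (c), let $w\in Y$ be annihilated by all the $b_k$, and let $(y,b)\in A$ with $y\in Y$. Take $y_{k_j}\to y\pm w$. The functionals $b_{k_j}$ are bounded, so
$$0\le\langle b_{k_j}-b,y_{k_j}-y\rangle\longrightarrow\mp\langle b,w\rangle.$$
Thus $\langle b,w\rangle=0$. By Lemma 1(i), both $w$ and $-w$ are recession directions of $A$ at $0$. By Lemma 1(ii), $w\in N$, whence $w=0$. $\square$

**Proposition 1.** *If $A$ has infinite rank and is solvable on every closed linear manifold, then $A$ is semicoercive.*

*Proof of Proposition 1:* Suppose not, and take the objects given by Lemma 3. Apply Lemma 2 to $A_Y$. We obtain $g_0=\sum\omega_kb_k|_Y$ and a level hyperplane $H\subset Y$ of $g_0$ which carries exactly one solution $\bar x$.

By (b), $\langle g_0,v_n\rangle\to0$. Hence $\sigma_n=|\langle g_0,v_n\rangle|+\varepsilon_n$ tends to $0$, and the sequence $(v_n/\sigma_n)$ is unbounded. The uniform boundedness principle gives $g\in Y^*$ with
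$$\sup_n\frac{\langle g,v_n\rangle}{\sigma_n}=+\infty. \tag{7}$$
In particular $g\notin\mathbb Rg_0$, so $L=\{x\in H:\langle g,x-\bar x\rangle=1\}$ is a nonempty closed linear manifold.

Let $(x,b)\in A$ be a solution on $L$, and write $b|_Y=\beta g_0+\lambda g$. Monotonicity with respect to the solution $\bar x$ gives $\lambda\ge0$. If $\lambda=0$, then $x$ is a second solution on $H$. So $\lambda>0$. By (a), there is a constant $C$ such that
$$\lambda\langle g,v_n\rangle=\langle b,v_n\rangle-\beta\langle g_0,v_n\rangle\le C\sigma_n\qquad\forall n.$$
This contradicts (7). $\square$

## 3. A SECOND NECESSARY CONDITION

Let
$$\widetilde A=\{(z,a)\in X^{**}\times X^*:\ \langle b-a,y-z\rangle\ge0\ \ \forall(y,b)\in A\}.$$
The following notion is due to Simons [14]; see also Yao [15].

**Definition 3.** *The operator $A$ is* ultramaximal *if $\widetilde A=A$.*

This condition is automatic in a reflexive space. We shall use two published results.

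**Theorem** [10, Theorem 4.4]. *Let $A$ be maximal monotone, and suppose that $\inf_{(y,b)\in A}\langle b-a,y-z\rangle\le0$ for all $(z,a)\in X^{**}\times X^*$. Then every element of $\widetilde A$ is the weak\*$\times$norm limit of a bounded net in $A$.*

**Simons's inequality** [13]. *Let $(f_n)$ be a uniformly bounded sequence of real functions on a set $D$, and let $E\subset D$. Suppose that every $\sum\lambda_nf_n$, with $\lambda_n\ge0$ and $\sum\lambda_n=1$, attains its supremum over $D$ at a point of $E$. Then*
$$\sup_E\ \limsup_nf_n\ \ge\ \inf\Big\{\sup_Dg:\ g\in\operatorname{conv}\{f_n\}\Big\}.$$

### 3.1. Solutions in the bidual

**Lemma 4.** *Let $A$ be solvable on every closed linear manifold. Then every element of $\widetilde A$ is the weak\*$\times$norm limit of a bounded net in $A$. Consequently $\widetilde A$ is monotone, and (3), if it holds on $A$, holds on $\widetilde A$.*

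*Proof of Lemma 4:* Given $(z,a)\in X^{**}\times X^*$, take a solution $(y,b)$ on $\{x\in X:\langle a,x-z\rangle=0\}$. Then $b\in\mathbb Ra$, so $\langle b-a,y-z\rangle=0$, and the theorem quoted from [10] applies. The last assertions follow by passing to the limit, since the norm of $X^{**}$ is weak* lower semicontinuous. $\square$

In Lemmata 5–8, we assume that $A$ satisfies (3) and is solvable on every closed linear manifold.

Call a closed linear manifold $L$ *admissible* if it has finite codimension and every $g\in F$ is constant on it. Let $\widetilde L$ be its weak* closure in $X^{**}$, which is defined by the same finitely many equations as $L$. Continuous affine functions which agree on $L$ also agree on $\widetilde L$. Set
$$P(L)=\{(z,a)\in\widetilde A:\ z\in\widetilde L,\ a\text{ is constant on }L\},$$
and let $D(L)\subset X^{**}$ be the projection of $P(L)$ on the first factor.

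For $p=(z,a)\in\widetilde A$, write $\ell_p=\langle a,\cdot-z\rangle$. If $p\in P(L)$, then $\ell_p$ vanishes on $\widetilde L$. The monotonicity of $\widetilde A$ takes the form
$$\ell_p(z')+\ell_{p'}(z)\le0\qquad\text{for }p=(z,a),\ p'=(z',a')\in\widetilde A. \tag{8}$$

**Lemma 5.** *Let $L$ be admissible. Then $P(L)$ is convex, is weak\*$\times$norm compact, and meets $A$. If $L'\subset L$ is admissible and $p\in P(L')$, then $\ell_p\le0$ on $D(L)$.*

*Proof of Lemma 5:* Solvability on $L$ means that $P(L)$ meets $A$, and the last assertion follows from (8).

Fix $y_0\in L$, and let $G$ be the finite-dimensional space of functionals which are constant on $L$. Then $P(L)$ is the subset of $\widetilde L\times G$ defined by the affine inequalities
$$\langle b,z\rangle\le\langle a,y_0-y\rangle+\langle b,y\rangle\qquad\forall(y,b)\in A. \tag{9}$$
Hence it is closed and convex, and it remains to prove that it is bounded.

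By Lemma 4, there is a constant $C$ such that $\delta\|z\|\le\langle a,y_0\rangle+C$ on $P(L)$. It therefore suffices to bound $a$. Suppose that $(z_n,a_n)\in P(L)$ and $\|a_n\|\to\infty$. The bounded sequence $(z_n,a_n)/\|a_n\|$ has a cluster point $(w,u)$ with $u\in G$ and $\|u\|=1$. Since $\langle u,z_n\rangle=\langle u,y_0\rangle$, we have $\langle u,w\rangle=0$. Now (9) yields (4), which contradicts Lemma 1(ii). $\square$

### 3.2. Tilting a hyperplane

Fix a weak* null sequence $(f_n)$ in $\mathbb B_{X^*}$, and put
$$\rho(z)=\limsup_n\langle f_n,z\rangle,\qquad z\in X^{**}.$$
Then $\rho=0$ on $X$, and
$$\rho((1-s)z+sx)=(1-s)\rho(z)\qquad\text{for }x\in X,\ 0\le s\le1. \tag{10}$$

**Lemma 6.** *Let $L$ be admissible, let $\theta>0$, and suppose that $\rho>\theta$ at some point of $D(L)$. For every $k$ there is $g\in\overline{\operatorname{conv}}\{f_n:n\ge k\}$ such that $\kappa=\max_{D(L)}g>\theta$, and $\rho>\theta$ at every point where this maximum is attained. Moreover, $g$ is not constant on $L$.*

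*Proof of Lemma 6:* Choose $z\in D(L)$ and $\theta'$ with $\theta<\theta'<\rho(z)$. Consider the subsequence of those $f_n$ for which $n\ge k$ and $\langle f_n,z\rangle\ge\theta'$. Every countable convex combination of this subsequence has maximum at least $\theta'$ on $D(L)$.

If each of these combinations attained its maximum at some point where $\rho\le\theta$, Simons's inequality would give $\theta\ge\theta'$. Hence one of them, $g$, has the required property. The set $D(L)$ contains a point of $X$, and that point is not a maximizer. So $g$ is not constant on $L$. $\square$

For an admissible $\Lambda$, let $\mathcal U(\Lambda)$ be the set of continuous affine functions which are non-constant on $\Lambda$ and strictly negative on $D(\Lambda)$. This set is open, because $D(\Lambda)$ is weak* compact. For $\ell\in\mathcal U(\Lambda)$, the manifold $H(\ell)=\Lambda\cap\{\ell=0\}$ is admissible.

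The next lemma provides the starting position for the construction.

**Lemma 7.** *Suppose that $\rho(z_0)>0$ for some $(z_0,a_0)\in\widetilde A$. Then there are an admissible $\Lambda$ and $\ell\in\mathcal U(\Lambda)$ such that $\rho>0$ at some point of $D(H(\ell))$.*

*Proof of Lemma 7:* The manifold
$$L_0=\{x\in X:\ \langle f,x-z_0\rangle=0\ \ \forall f\in F\cup\{a_0\}\}$$
is nonempty and admissible, and $z_0\in D(L_0)$. Apply Lemma 6 to $L_0$ with $\theta=\rho(z_0)/2$, obtaining $g$ and $\kappa$. Put
$$L_1=L_0\cap\{g=\kappa\},\qquad C=D(L_0)\cap\widetilde L_1.$$
The set $C$ is nonempty, convex, weak* compact and contained in $D(L_1)$. Also $\rho>0$ on $C$.

Pick $x\in D(L_1)\cap X$. Since $x\notin C$, there is $h\in X^*$ with $\langle h,x\rangle>\max_Ch$. Pick $z'\in C$, and choose $s\in(0,1)$ so close to $1$ that $z''=(1-s)z'+sx$ satisfies
$$\max_Ch<\eta<\langle h,x\rangle,\qquad\text{where }\eta=\langle h,z''\rangle.$$
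Put $\Lambda=L_0\cap\{h=\eta\}$. As $h$ is not constant on $L_1$, both $\Lambda$ and $\Lambda\cap L_1$ are admissible. By convexity $z''\in D(L_1)$, and hence $z''\in D(\Lambda\cap L_1)$. By (10), $\rho(z'')>0$.

We claim that $g\ne\kappa$ everywhere on $D(\Lambda)$. Otherwise, some $p=(z,a)\in P(\Lambda)$ also belongs to $P(\Lambda\cap L_1)$. Since $\ell_p$ vanishes on $\Lambda$, we have $\ell_p=\beta(h-\eta)$ on $L_0$ for some $\beta$. By Lemma 5, $\ell_p\le0$ at both $z'$ and $x$. At these two points $h-\eta$ has opposite signs, so $\beta=0$. Thus $p\in P(L_0)$ and $z\in C$. This contradicts $\langle h,z\rangle=\eta>\max_Ch$.

Since $D(\Lambda)$ is convex, one of the two functions $\ell=\pm(g-\kappa)$ is strictly negative on it. This function vanishes at $z''\in\widetilde\Lambda$, so it belongs to $\mathcal U(\Lambda)$. Finally, $H(\ell)=\Lambda\cap L_1$. $\square$

We now show that the hyperplane can be tilted in a direction supplied by Lemma 6 without losing the inequality $\rho>\theta$.

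**Lemma 8.** *Let $\Lambda$ be admissible, $\ell\in\mathcal U(\Lambda)$ and $\theta>0$. Suppose that $\rho>\theta$ at some point of $D(H(\ell))$. For every $k$ there are $g\in\overline{\operatorname{conv}}\{f_n:n\ge k\}$, a pair $p=(z,a)\in P(H(\ell))$ and $\alpha>0$ such that:*

(a) *$\kappa:=\langle g,z\rangle>\theta$, and $\ell_p=\alpha\ell$ on $\Lambda$;*

(b) *there are arbitrarily small $\mu>0$ for which $\ell'=\ell+\mu(g-\kappa)$ belongs to $\mathcal U(\Lambda)$ and $\rho>\theta$ at some point of $D(H(\ell'))$.*

*Proof of Lemma 8:* Write $H=H(\ell)$. Take $g$ and $\kappa$ from Lemma 6 applied to $H$, and take $p=(z,a)\in P(H)$ with $\langle g,z\rangle=\kappa$. Then $\rho(z)>\theta$.

On $\Lambda$ we have $\ell_p=\alpha\ell$ for some $\alpha$. By Lemma 5, $\alpha\ell\le0$ on $D(\Lambda)$, so $\alpha\ge0$. If $\alpha=0$, then $z\in D(\Lambda)$, which is incompatible with $\ell(z)=0$. This proves (a).

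The manifold $H'=H\cap\{g=\kappa\}$ is admissible, and $p\in P(H')$. Take $q=(x,b)\in P(H')\cap A$, and write
$$\ell_q=\beta\ell+\lambda(g-\kappa)\quad\text{on }\Lambda.$$
At a point of $D(H)\cap X$ we have $\ell=0$, $g<\kappa$ and, by Lemma 5, $\ell_q\le0$. Hence $\lambda\ge0$. If $\lambda=0$, then $x$ belongs to $D(H)$ and maximizes $g$ there, although $\rho(x)=0$. So $\lambda>0$.

For $0<s<1$, the pair $p_s=(1-s)p+sq$ belongs to the convex set $P(H')$. The functions $\ell_{p_s}$ and $(1-s)\ell_p+s\ell_q$ have the same linear part, and both vanish on $H'$. Thus
$$\ell_{p_s}=\big((1-s)\alpha+s\beta\big)\ell+s\lambda(g-\kappa)\quad\text{on }\Lambda.$$
For small $s$, this is a positive multiple of $\ell'=\ell+\mu(g-\kappa)$, where
$$\mu=\frac{s\lambda}{(1-s)\alpha+s\beta}>0,$$
and $\mu\to0$ as $s\to0$. For $s$ small enough, $\ell'\in\mathcal U(\Lambda)$ and $p_s\in P(H(\ell'))$. By (10), the value of $\rho$ at the first component of $p_s$ is $(1-s)\rho(z)$, which exceeds $\theta$ for small $s$. $\square$

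**Proposition 2.** *If $A$ is semicoercive and solvable on every closed linear manifold, then $A$ is ultramaximal.*

*Proof of Proposition 2:* Suppose that $(z,a)\in\widetilde A\setminus A$. By maximality, $z\notin X$.

*Step 1: reduction.* Put $d=\frac12\operatorname{dist}(z,X)$. We choose $f_n\in\mathbb B_{X^*}$ and $(x_n,a_n)\in A$ alternately. First choose $f_n$ vanishing on $x_1,\dots,x_{n-1}$, with $\langle f_n,z\rangle>d$. This is possible because the norm of $z$ on the annihilator of a finite-dimensional subspace of $X$ equals its distance from that subspace. Then choose $(x_n,a_n)$ from the bounded net of Lemma 4 so that
$$\|a_n-a\|<1/n,\qquad\langle f_k,x_n\rangle>d\quad(k\le n).$$

Let $Y$ be the closed span of the $x_n$, and let $z_0\in Y^{**}$ be a weak* cluster point of $(x_n)$. Then $(z_0,a|_Y)\in\widetilde{A_Y}$. The sequence $(f_n|_Y)$ is weak* null, and $\langle f_n|_Y,z_0\rangle\ge d$ for all $n$. The operator $A_Y$ inherits both hypotheses. Replacing $A$ by $A_Y$, we may therefore assume that Lemma 7 applies.

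*Step 2: iteration.* Lemma 7 gives $\Lambda$, $\ell_1\in\mathcal U(\Lambda)$ and $\theta>0$ such that $\rho>\theta$ somewhere on $D(H(\ell_1))$. Choose a closed ball $\mathcal B_1\subset\mathcal U(\Lambda)$ of positive radius centred at $\ell_1$.

Given $\ell_k$ and $\mathcal B_k$, apply Lemma 8 with the index $k$. It gives $g_k$, $\kappa_k$, $\alpha_k$ and a pair $p_k$, whose first component we denote by $z_k$. Choose $\mu_k\in(0,1)$ as in Lemma 8(b), so small that
$$\ell_{k+1}=\ell_k+\mu_k(g_k-\kappa_k)$$
is interior to $\mathcal B_k$. Then choose a closed ball $\mathcal B_{k+1}\subset\mathcal B_k$ centred at $\ell_{k+1}$, whose radius $r_{k+1}>0$ satisfies
$$r_{k+1}\Big(1+\frac{1+\|z_k\|}{\alpha_k}\Big)\le\frac{\mu_k}k. \tag{11}$$
The $\ell_k$ converge to some $\ell\in\mathcal U(\Lambda)$, and $e_k=\ell-\ell_{k+1}$ satisfies $\|e_k\|\le r_{k+1}$.

*Step 3: the limit hyperplane carries no solution.* Let $q=(x,b)\in A$ be a solution on $H(\ell)$. Then $\ell_q=\lambda\ell$ on $\Lambda$ for some $\lambda$. Inequality (8), applied to $q$ and $p_k$, gives
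$$\lambda\ell(z_k)+\alpha_k\ell_k(x)\le0.$$
Since $\ell_{k+1}(z_k)=0$ and $\ell(x)=0$, we have
$$\ell(z_k)=e_k(z_k),\qquad\ell_k(x)=-\mu_k\big(\langle g_k,x\rangle-\kappa_k\big)-e_k(x).$$
Together with (11), these relations yield
$$\langle g_k,x\rangle\ \ge\ \kappa_k+\frac1{\mu_k}\Big(\frac{\lambda e_k(z_k)}{\alpha_k}-e_k(x)\Big)\ \ge\ \theta-\frac{|\lambda|+1+\|x\|}k.$$
But $g_k\in\overline{\operatorname{conv}}\{f_n:n\ge k\}$ and $x\in X$, so $\langle g_k,x\rangle\to0$. This contradiction completes the proof. $\square$

## 4. THE MAIN RESULT

**Theorem 1.** *Let $A$ be an everywhere defined maximal monotone operator on a real Banach space. If $A$ is solvable on every closed linear manifold, then either $A$ has finite rank, or $A$ is semicoercive and ultramaximal.*

*Proof of Theorem 1:* Combine Propositions 1 and 2. $\square$

### 4.1. From linear manifolds to convex sets

The two properties in Theorem 1 allow the classical existence arguments to be carried out without reflexivity. Lemma 9 is an argument of Debrunner–Flor type [4] (compare the sum theorem in [15]), and Lemma 10 is the usual recession argument.

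**Lemma 9.** *If $A$ is ultramaximal, then it is solvable on every nonempty bounded closed convex set $K$.*

*Proof of Lemma 9:* Fix $y_0\in K$, take $r,m$ as in (2), and put $R=m(\operatorname{diam}K+r)/r$. Let $\widetilde K$ be the weak* closure of $K$ in $X^{**}$. On the weak*$\times$weak* compact convex set $\widetilde K\times R\mathbb B_{X^*}$, consider the continuous affine functions
$$\psi_{y,b,v}(z,a)=\langle b,z-y\rangle+\langle a,y-v\rangle,\qquad(y,b)\in A,\ v\in K.$$

We show that every finite convex combination $\sum\lambda_i\psi_{y_i,b_i,v_i}$ is nonpositive somewhere. Put $\bar y=\sum\lambda_iy_i$, $\bar v=\sum\lambda_iv_i$ and $\mu=\|\bar y-\bar v\|/r$. Choose $y'\in y_0+r\mathbb B_X$ with $\bar y+\mu y'=\bar v+\mu y_0$, and choose $b'\in Ay'$. The point
$$z=\frac{\bar y+\mu y'}{1+\mu}=\frac{\bar v+\mu y_0}{1+\mu}$$
belongs to $K$. It is the barycentre of the $y_i$ and $y'$ with weights $\lambda_i$ and $\mu$, so monotonicity gives
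$$\sum\lambda_i\langle b_i,z-y_i\rangle\le\mu\langle b',y'-z\rangle\le R\|\bar y-\bar v\|.$$
It remains to take $a\in R\mathbb B_{X^*}$ with $\langle a,\bar y-\bar v\rangle=-R\|\bar y-\bar v\|$.

By the minimax theorem and compactness, there is a pair $(z,a)$ at which all the $\psi_{y,b,v}$ are nonpositive. Letting $v$ tend weak* to $z$, we get $(z,a)\in\widetilde A=A$. Hence $z\in\widetilde K\cap X=K$. Taking $(y,b)=(z,a)$ now gives (1). $\square$

**Lemma 10.** *Let $A$ be semicoercive and ultramaximal. Suppose that $A$ is not solvable on a closed convex set $K$, and let $y_0\in K$. Then $A$ has a nonzero recession direction $w$ at $y_0$ such that $y_0+\mathbb R_+w$ lies in the weak\* closure of $K$ in $X^{**}$.*

*Proof of Lemma 10:* For $n>\|y_0\|$, Lemma 9 gives a solution $(x_n,a_n)$ on $K\cap n\mathbb B_X$. If $\|x_n\|<n$, it is a solution on $K$. So $\|x_n\|=n$.

Put $w_n=x_n/n$, $u_n=a_n/n$ and $c_n=\langle a_n,w_n\rangle$. Since $\langle a_n,x_n-y_0\rangle\le0$, the sequence $(u_n)$ is bounded by (2). Moreover $\langle a_0,w_n\rangle\le c_n\le\langle u_n,y_0\rangle$ for $a_0\in A0$. Let $(w,u,c)$ be a weak* cluster point of $(w_n,u_n,c_n)$. Monotonicity and (1) give
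$$\langle b,w\rangle+\langle u,y\rangle\le c\le\langle u,v\rangle\qquad\forall(y,b)\in A,\ \forall v\in K. \tag{12}$$
Taking $v=x_n$ and dividing by $n$, we obtain $\langle u,w\rangle\ge0$ in the limit. Taking $v=y_0$, we obtain (4).

If $w=0$, then (12) forces $u=0$ and $c\le0$, whereas (3) gives $c\ge\delta$. So $w\ne0$. Finally, for $t\geq0$, the point $y_0+tw$ is a weak* cluster point of the points $(1-t/n)y_0+(t/n)x_n$, which belong to $K$ for large $n$. $\square$

**Theorem 2.** *Let $A$ be an everywhere defined maximal monotone operator on a real Banach space $X$, solvable on every closed linear manifold.*

(a) *If $A$ has infinite rank or $\dim X<\infty$, then $A$ is solvable on every nonempty closed convex set $K$ with $K^\infty\cap Z^\infty=\{0\}$.*

(b) *If $Z$ contains no half-line, then $A$ is solvable on every nonempty closed convex set.*

*Proof of Theorem 2:* Fix $x_0\in Z$. If $w\in X^{**}$ satisfies $\langle b,w\rangle\le0$ for all $b\in\operatorname{Ran}A$, then
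$$(x_0+tw,0)\in\widetilde A\qquad\forall t\ge0. \tag{13}$$

(a) The operator is semicoercive and ultramaximal, either by Theorem 1 or because $\dim X<\infty$. Suppose that it is not solvable on $K$, and take $w\ne0$ from Lemma 10. By Lemma 1(ii), (13) holds. Since $\widetilde A=A$, we get $w\in X$ and $w\in Z^\infty$. The half-line of Lemma 10 then lies in $K$, so $w\in K^\infty$, a contradiction.

(b) By (13) and maximality, $N\subset Z^\infty=\{0\}$. Hence $A$ has infinite rank unless $\dim X<\infty$, and (a) applies to every $K$. $\square$

## 5. DIMENSION REDUCTION AND CONCLUDING REMARKS

We can now answer (P2).

**Theorem 3.** *Let $A$ be an everywhere defined maximal monotone operator on a real Banach space $X$, not identically zero. The following statements are equivalent:*

(a) *$A$ is solvable on every nonempty closed convex set;*

(b) *$A$ is solvable on every closed linear manifold and on every nonempty closed convex set of dimension at most two;*

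(c) *$A$ is semicoercive and ultramaximal, and whenever $w$ is a nonzero recession direction of $A$ at a point $y_0$, the vector $w$ belongs to $X$ and the half-line $y_0+\mathbb R_+w$ meets $Z$.*

*Proof of Theorem 3:* The implication (a) $\Rightarrow$ (b) is trivial.

(c) $\Rightarrow$ (a). If $A$ were not solvable on $K$, the half-line of Lemma 10 would lie in $K$ and meet $Z$. But every point of $K\cap Z$ is a solution.

(b) $\Rightarrow$ (c). We first prove the following claim, using a planar set of the kind employed in [6, Lemma 2].

*Claim.* Let $w\in X\setminus\{0\}$ satisfy $\langle b,w\rangle\le0$ for all $b\in\operatorname{Ran}A$. If $(x_1,b_1)\in A$ and $\langle b_1,w\rangle=0$, then $b_1=0$.

Otherwise, choose $v$ with $\langle b_1,v\rangle=1$, and let $(x,b)$ be a solution on
$$K=\{x_1+\tau v+sw:\ \tau>0,\ s\tau\ge1\}.$$
Since $w\in K^\infty$, we have $\langle b,w\rangle\ge0$, hence $\langle b,w\rangle=0$. Write $x=x_1+\tau v+sw$. Then (1) gives $(\tau'-\tau)\langle b,v\rangle\ge0$ for all $\tau'>0$, so $\langle b,v\rangle=0$. Consequently $\langle b-b_1,x-x_1\rangle=-\tau<0$. This contradiction proves the claim.

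As $A$ is not identically zero, the claim shows that $N=\{0\}$. So $A$ has infinite rank or $\dim X<\infty$. In both cases it is semicoercive and ultramaximal, by Theorem 1 in the first case.

Let $w\ne0$ be a recession direction at $y_0$. Lemma 1(ii) and (13) give $\langle b,w\rangle\le0$ on $\operatorname{Ran}A$ and $w\in X$. A solution $(x_1,b_1)$ on the half-line $y_0+\mathbb R_+w$ satisfies $\langle b_1,w\rangle\ge0$. The claim then gives $b_1=0$, that is, $x_1\in Z$. $\square$

For subdifferentials on reflexive spaces, the equivalence of (a) and (b) is the reduction obtained in [6, Corollary 1]. For functions, Theorem 1 also describes the effect of linear constraints alone.

**Corollary 1.** *Let $\Phi:X\to\mathbb R$ be a continuous convex function which attains its infimum on every closed linear manifold of a real Banach space $X$. Then either $\Phi$ is invariant under translation by a closed subspace of finite codimension, or $X$ is reflexive and $\Phi+\sum_{g\in F}|g|$ is coercive for some finite set $F\subset X^*$.*

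*Proof of Corollary 1:* Apply Theorem 1 to $A=\partial\Phi$. If $A$ has finite rank, then $\Phi$ is invariant under $N$. Otherwise, for $a\in\partial\Phi(x/2)$ we have $\Phi(x)\ge\min\Phi+\langle a,x/2\rangle$, and (3) gives the stated coercivity.

Moreover, $z\in\partial\Phi^*(a)$ implies $(z,a)\in\widetilde A=A$, so the range of $\partial\Phi^*$ lies in $X$. By the Brøndsted–Rockafellar theorem [12], this range is norm dense in $\operatorname{Dom}\Phi^{**}$. That domain contains a ball of $X^{**}$, because $\Phi$ is bounded above on a ball of $X$. Hence $X^{**}=X$. $\square$

The following examples show the role of the various conditions.

**Example 1.** Let $\dim X\ge2$, $g\in X^*\setminus\{0\}$ and $Ax=\langle g,x\rangle g$. This operator is solvable on every closed linear manifold, since $g$ is either constant on the manifold or vanishes somewhere on it. By the claim above, it is not solvable on all planar sets. When $\dim X=\infty$, it is not semicoercive. Thus the finite rank alternative in Theorem 1, the assumption on $Z$ in Theorem 2(b), and the planar sets in Theorem 3(b) cannot be omitted.

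**Example 2.** Manifolds of infinite dimension and infinite codimension are needed, even for strictly monotone linear operators. On $\ell_2$, let $A=J+Q$, where
$$Jx=(-x_2,x_1,-x_4,x_3,\dots),\qquad Qx=(x_n/n)_{n\ge1}.$$
The compression of $A$ to any closed subspace $V$ is injective. If $V$ has finite dimension or finite codimension, it is also Fredholm of index zero, hence invertible. So $A$ is solvable on all translates of such subspaces.

However, (3) fails: take $x=te_n$, let $n\to\infty$, and then let $t\to\infty$. By Theorem 1, some closed linear manifold carries no solution.

**Example 3.** The reflexivity conclusion of Corollary 1 does not extend to operators. For $f\in\ell_\infty$, consider the running maximum $m_n(f)=\max_{k\le n}|f_k|$, with $m_0(f)=0$, as in Skorokhod's reflection map. Define $T:\ell_\infty\to\ell_1$ by
$$(Tf)_n=\operatorname{sign}(f_n)\,\big(m_n(f)-m_{n-1}(f)\big).$$
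The coordinates of $T$ are continuous and $\|Tf\|_1=\|f\|_\infty$, so $T$ is norm continuous. It is onto, since $x=Tf$ for $f_n=\operatorname{sign}(x_n)\sum_{k\le n}|x_k|$.

Put $h_n=m_n(f)-m_n(g)$. As $|f_n|=m_n(f)$ whenever $(Tf)_n\ne0$, and likewise for $g$, we have
$$(f_n-g_n)(Tf-Tg)_n\ge h_n(h_n-h_{n-1})\ge\tfrac12(h_n^2-h_{n-1}^2).$$
Summing gives $\langle f-g,Tf-Tg\rangle\ge\frac12(\|f\|-\|g\|)^2$. Hence $A=T^{-1}$ is monotone, everywhere defined on $\ell_1$, and semicoercive.

If $(z,f)\in\widetilde A$, then $\langle g,T(f+tg)-z\rangle\ge0$ for all $g$ and all $t>0$. Letting $t\to0$ gives $z=Tf$, so $A$ is ultramaximal. Finally, take $b=\lambda u$ and $y=Tb$ in (4). This gives $\frac\lambda2\|u\|^2\le\langle u,y_0\rangle$ for all $\lambda>0$, so $u=0$. Since $\operatorname{Ran}A=\ell_\infty$, it follows that $w=0$. By Theorem 3, $A$ is solvable on every nonempty closed convex subset of $\ell_1$.

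We conclude with two limits of these results. The conditions of Theorem 1 are necessary but not sufficient for solvability on all closed linear manifolds, as $Ax=e^x$ on $\mathbb R$ shows. Also, the assumption $\operatorname{Dom}A=X$ is used throughout, and we make no claim for operators with smaller domains.
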